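\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\begin{document}
\title{From Arbitrary Rate to Finite Time: Boundary Observers for Heat Exchanger Networks with Constant Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study networks of heat exchangers described by $n$ coupled linear transport equations with constant coefficients and nonzero velocities. The linear interconnection at the boundary and the set of boundary sensors are arbitrary. We prove that if observers exist with every exponential convergence rate in $L^2$, then there is an observer whose error is exactly zero after a finite time. This time is at most $K_n$ times the longest transit time, where the (non-explicit) constant $K_n$ depends only on $n$. No arithmetic condition on the velocities is needed. For once-through networks, which include all interconnections of counter-flow exchangers without recirculation, both properties hold if and only if every eigenfunction has a nonzero output. For these interconnections, and for almost all transit times and conductances, the test reduces to a graph condition: each exchanger must have a path to a sensor. The key step treats the reciprocal of the frequency as an independent variable and eliminates it. An example shows that arbitrary rates no longer imply finite time when the exchange coefficients are real-analytic functions of position.
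\end{abstract}

\section{Introduction}
Industrial heat recovery usually relies on many exchangers, linked by pipes, splitters and mixers, and only a few outlets carry a thermometer. Monitoring such a plant raises two questions: which sensors are enough to recover all the temperature profiles, and how fast the recovery can be.

Each stream of each exchanger obeys a transport equation. The equations are coupled inside the domain by heat transfer and at the boundary by the piping. We answer the two questions for this model when its coefficients are constant.

Several methods address parts of the problem. Backstepping gives observers that converge in finite time~\cite{hu,auriol1}, but its standard form measures all the characteristics leaving the domain at one end. Chains of subsystems are covered in~\cite{auriol2} under structural assumptions. The dual theory of null controllability, from~\cite{russell} to the recent works surveyed in~\cite{survey}, likewise mostly places a control on every characteristic entering at one end. Arbitrary boundary matrices are allowed in~\cite{chitour}, which gives frequency criteria for approximate and exact controllability and bounds the control time by the sum of the transit times. There, however, the equations are not coupled inside the domain, so heat transfer is excluded. Compactness-uniqueness arguments turn the Hautus test into an observability inequality, provided that the inequality is already known up to a compact remainder~\cite{duprez}; see also~\cite{olive} for null controllability. Finally, building on~\cite{dus}, Belhadjoudja, Maghenem and Witrant~\cite{source} obtain any prescribed convergence rate for one counter-flow exchanger by moving finitely many eigenvalues. They are motivated by networks, for which backstepping is cumbersome, and they leave open the attenuation of the resulting overshoot.

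The observability requirement of the spectral design is only that each eigenfunction be seen by the sensor. One would expect so weak a requirement to give less than finite-time convergence. For general infinite-dimensional systems, arbitrary rates are indeed strictly weaker than finite time~\cite{liu}. For instance, a point sensor for the heat equation may see every mode and still fail to give final-state observability in any time, because of small divisors~\cite{dolecki}. A network with incommensurate transit times seems exposed to the same difficulty.

In this paper, we show that there is no such gap for hyperbolic systems with constant coefficients and nonzero velocities. Whatever the couplings and the boundary sensors, arbitrary rates imply exact reconstruction from a window of length $K_n\tau$, where $\tau$ is the longest transit time and $K_n$ depends only on the number of equations (Theorem~\ref{thm1}). For once-through networks (Definition~\ref{def_once}), it is necessary and sufficient that each eigenfunction be seen (Corollary~\ref{cor1}). For networks of counter-flow exchangers without recirculation, this solves the sensor placement problem for almost all transit times and conductances (Theorem~\ref{thm2}). One thermometer then suffices, however large the network, as soon as every exchanger has a path to it. Constant coefficients cannot be replaced by real-analytic ones (Proposition~\ref{prop_counter}).

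The closest precedents concern delay equations. Spectral controllability implies null controllability for classes of retarded equations~\cite{colonius,olbrot}, and the relation with arbitrary rates is examined for neutral equations in~\cite{rabah}. We borrow from the theory of delay equations the use of elimination for quasi-polynomials, and the passage from a lower bound to a B\'ezout identity through a corona theorem (see also~\cite{fueyo}). Heat transfer makes our characteristic functions transcendental in a way that quasi-polynomials are not, so we perform the elimination analytically, near infinite frequency. The uniform bound on the time comes from o-minimality. Theorem~\ref{thm2} is an analogue of Lin's theorem on structural controllability~\cite{lin}.

Section~\ref{prob} presents the model and the two properties to be compared. Section~\ref{main} states the results and the steps of the main proof. Section~\ref{examples} gives two examples, and Section~\ref{conc} lists open questions. The proofs are in the Appendix.

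\textit{Notations.} We write $|\cdot|$ for the Euclidean norm, $|\cdot|_2$ for the induced matrix norm, and $\HH:=L^2([0,1];\C^n)$. The bounded holomorphic functions on $\Omega$ form the space $H^\infty(\Omega)$. A statement holds \emph{far to the left} if it holds on some half-plane $\re\lambda\le-\sigma$. The notation $h\sim ce^{\omega\lambda}$ means that $c\neq0$ and that $e^{-\omega\lambda}h(\lambda)\to c$ as $\re\lambda\to-\infty$, uniformly in $\operatorname{Im}\lambda$. In estimates, $c$ and $C$ are positive constants that may change from line to line.

\section{Problem Formulation}\label{prob}

\subsection{System Description}
A network with $n$ channels is described by
\begin{align}
\partial_tz=U\partial_xz+Mz,\qquad z(\cdot,0)=z_o, \label{pde}
\end{align}
where $x\in[0,1]$, $t\ge0$, $U=\diag(u_1,\dots,u_n)$ with $u_i\in\R\setminus\{0\}$, and $M\in\R^{n\times n}$. The velocities need not be distinct. The longest transit time is $\tau:=\max_i1/|u_i|$.

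Let $I_+$ and $I_-$ be the diagonal projections onto the components with $u_i>0$ and $u_i<0$, respectively. The inlet and outlet values of a profile $\phi$ are
\[
\phi^{\inn}:=I_-\phi(0)+I_+\phi(1),\qquad \phi^{\out}:=I_+\phi(0)+I_-\phi(1).
\]
The boundary condition and the output are
\begin{align}
z^{\inn}(t)=Gz^{\out}(t)+g(t),\qquad y(t)=Hz^{\out}(t). \label{bc}
\end{align}
Here $G\in\R^{n\times n}$ describes the piping, $H\in\R^{r\times n}$ describes the sensors, and $g$ is a known feed. Since redundant outputs can be discarded, we take $1\le r\le n$. The exchanger of~\cite{source} has $n=2$, $G=0$ and $r=1$. Transport delays in pipes, piecewise constant exchange coefficients and sensors at interior points are brought to this form by adding or cutting channels.

The system is well posed~\cite{russell,bastin}. For $z_o\in\HH$ and $g\in L^2_{\rm loc}$, it has a unique solution, continuous with values in $\HH$, and
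\begin{align}
\sup_{s\le t}|z(s)|_\HH+|z^{\out}|_{L^2(0,t)}\le C_t\big(|z_o|_\HH+|g|_{L^2(0,t)}\big). \label{wp}
\end{align}
For $g=0$, the solution is $e^{t\A}z_o$, where $\A\phi:=U\phi'+M\phi$ on $D(\A):=\{\phi\in H^1:\phi^{\inn}=G\phi^{\out}\}$. These facts remain true when $M$ is a bounded function of $x$. We set $\mathcal{C}\phi:=H\phi^{\out}$.

Some of our results take a simpler form for the following class.

\begin{definition}\label{def_once}
The network is \emph{once-through} if the channels can be given integer levels $\ell_1,\dots,\ell_n$ such that
\begin{itemize}
\item $\ell_j<\ell_i$ whenever $G_{ij}\neq0$;
\item $\ell_j\le\ell_i$ whenever $M_{ij}\ne0$ and $u_i=u_j$.
\end{itemize}
\end{definition}

Every system with $G=0$ is once-through. So is every interconnection of counter-flow exchangers in which no fluid follows a closed circuit, because the two streams of an exchanger have velocities of opposite signs. Heat may still travel around loops in such a network.

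\subsection{Objective}
Subtracting the known response to $g$, we assume that $g=0$. By an \emph{observer} we mean any family of bounded linear operators $\mathcal{O}_t:L^2([0,t];\C^r)\to\HH$, the estimate being $\hat z(t):=\mathcal{O}_ty$. This covers the Luenberger observer used in~\cite{source},
\begin{align}
\dot{\hat z}=\A\hat z+\kappa\,(y-\mathcal{C}\hat z),\qquad\hat z(0)=0, \label{luen}
\end{align}
which is well posed for every gain $\kappa\in\HH^r$~\cite[Section 5.4]{tw}. We compare two properties.

\begin{property}[Arbitrary rate]\label{P1}
For every $\lambda_o>0$, there are an observer and a constant $M_{\lambda_o}$ such that
\begin{align}
|z(t)-\hat z(t)|_\HH\le M_{\lambda_o}e^{-\lambda_ot}|z_o|_\HH\qquad\forall t\ge0,\ \forall z_o\in\HH. \label{rate}
\end{align}
\end{property}

\begin{property}[Exact reconstruction in time $T$]\label{P2}
There is a bounded linear operator $\mathcal{O}:L^2([0,T];\C^r)\to\HH$ such that $z(T)=\mathcal{O}y$ for all $z_o\in\HH$.
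\end{property}

Property~\ref{P1} places no restriction on how $M_{\lambda_o}$ or the gains grow with $\lambda_o$. Property~\ref{P2} persists when $T$ is increased. It is equivalent to the final-state observability inequality
\begin{align}
|z(T)|_\HH\le C|y|_{L^2(0,T)}\qquad\forall z_o\in\HH. \label{fso}
\end{align}
Indeed, under \eqref{fso}, the map $y\mapsto z(T)$ is well defined and bounded on the range of $\mathcal{Y}:z_o\mapsto y|_{[0,T]}$. We extend it by continuity to the closure of this range, and by zero to its orthogonal complement. The resulting operator is
\[
\mathcal{O}y=\lim_{\eta\downarrow0}e^{T\A}\mathcal{Y}^*(\eta+\mathcal{Y}\mathcal{Y}^*)^{-1}y.
\]
Property~\ref{P2} yields the observer
\begin{align}
\hat z(t):=0\quad(t<T),\qquad \hat z(t):=\mathcal{O}\big[y(t-T+\cdot)\big]\quad(t\ge T). \label{window}
\end{align}
Its error is that of the uncorrected model before time $T$, and zero afterwards. It therefore achieves all rates at once, without any peaking due to output injection. In particular, Property~\ref{P2} implies Property~\ref{P1}. Our objective is to prove the converse and to decide when these properties hold.

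\section{Main Results}\label{main}

\subsection{Arbitrary Rate vs Finite Time}
The solutions of $U\phi'+M\phi=\lambda\phi$ are $\phi=\Phi(\cdot,\lambda)\xi$, with $\xi\in\C^n$ and
\[
\Phi(x,\lambda):=\exp\big(xU^{-1}(\lambda I-M)\big).
\]
Since $U$ is real and diagonal, differentiating $|\phi|^2$ gives
\begin{align}
|\Phi(x,\lambda)|_2\le Ce^{\tau|\re\lambda|}\qquad(|x|\le1,\ \lambda\in\C). \label{phi}
\end{align}
Define $\Delta(\lambda)\xi:=\phi^{\inn}-G\phi^{\out}$ and $\Gamma(\lambda)\xi:=H\phi^{\out}$. Explicitly,
\begin{align}
\mathsf{M}(\lambda):=\begin{bmatrix}\Delta(\lambda)\\ \Gamma(\lambda)\end{bmatrix}=B_0+B_1\Phi(1,\lambda),\qquad
B_0:=\begin{bmatrix}I_--GI_+\\ HI_+\end{bmatrix},\quad B_1:=\begin{bmatrix}I_+-GI_-\\ HI_-\end{bmatrix}. \label{Mdef}
\end{align}
The eigenvalues of $\A$ are the zeros of $\det\Delta$. The \emph{Hautus test}
\begin{align}
\operatorname{Ker}(\lambda-\A)\cap\operatorname{Ker}\mathcal{C}=\{0\}\qquad\forall\lambda\in\C \label{hautus}
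\end{align}
says that $\mathsf{M}(\lambda)$ is injective for each $\lambda$. Our first main result is the following.

\begin{theorem}\label{thm1}
For each $n$, there is a constant $K_n$ such that, for every system \eqref{pde}--\eqref{bc} with $n$ channels and constant coefficients, the following statements are equivalent.
\begin{enumerate}
\item[(i)] Property~\ref{P1} holds.
\item[(ii)] For every $\sigma>0$,
\begin{align}
\inf\big\{|\mathsf{M}(\lambda)\xi|:\ |\re\lambda|\le\sigma,\ |\xi|=1\big\}>0. \label{uh}
\end{align}
\item[(iii)] Property~\ref{P2} holds for some $T>0$.
\item[(iv)] Property~\ref{P2} holds for $T=K_n\tau$.
\end{enumerate}
\end{theorem}

Nothing is assumed about the dependence of \eqref{uh} on $\sigma$. For once-through networks, even the uniformity within a strip is automatic.

\begin{corollary}\label{cor1}
For a once-through network with constant coefficients, the following statements are equivalent.
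\begin{enumerate}
\item[(a)] The Hautus test \eqref{hautus} holds.
\item[(b)] For every $\lambda_o>0$, the observer \eqref{luen} satisfies \eqref{rate} for some gain $\kappa$ whose columns are finite linear combinations of generalized eigenfunctions of $\A$.
\item[(c)] Property~\ref{P2} holds for $T=K_n\tau$.
\end{enumerate}
\end{corollary}

Thus, in these networks, any set of sensors for which the spectral design achieves all rates also allows exact reconstruction.

\begin{remark}\label{rem_dual}
Theorem~\ref{thm1} has a dual form for the control system \eqref{pde} with $z^{\inn}=Gz^{\out}+B\mathsf{u}$. The adjoint system is again of the form \eqref{pde}--\eqref{bc}, with matrices $-U$, $M^\top$, $|U|^{-1}G^\top|U|$ and $B^\top|U|$, where $|U|:=\diag(|u_i|)$. Inequality \eqref{fso} for the adjoint is equivalent to null controllability in time $T$ with $L^2$ controls~\cite[Section 11.2]{tw}. Hence, for any $B$, the system is null controllable in some time if and only if it is so in time $K_n\tau$, if and only if its adjoint satisfies (ii). In the once-through case, the Hautus test for the adjoint is necessary and sufficient.
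\end{remark}

\subsection{Elimination and Observer Analysis}
The hard part of Theorem~\ref{thm1} is that (ii) implies (iv). The eigenvalues can have real parts tending to $-\infty$, and we must show that their eigenfunctions cannot become almost invisible too quickly.

Let $f_0,\dots,f_m$ be the $n\times n$ minors of $e^{\tau\lambda}\mathsf{M}(\lambda)$, with $f_0=e^{n\tau\lambda}\det\Delta$. Put
\[
\Sigma:=\Big\{n\tau+\sum_{i\in J}\frac1{u_i}:\ J\subset\{1,\dots,n\}\Big\}\subset[0,2n\tau],\qquad\Theta:=\max\Sigma.
\]
By an \emph{exponential sum} we mean a function of two independent complex variables of the form
\begin{align}
F(\lambda,\eps)=\sum_{\gamma\in\Sigma}a_\gamma(\eps)e^{\gamma\lambda}, \label{expsum}
\end{align}
where each $a_\gamma$ is holomorphic near $\eps=0$. The first lemma puts the minors in this form.

\begin{lemma}\label{lem_struct}
There are exponential sums $F_0,\dots,F_m$ such that $f_k(\lambda)=F_k(\lambda,1/\lambda)$ for large $|\lambda|$. The coefficients of $F_0$ satisfy $a_\Theta(0)\ne0$. If the network is once-through, they also satisfy $a_\gamma(0)=0$ for all $\gamma\ne\Theta$.
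\end{lemma}

Next, we eliminate $\eps$ between two exponential sums. What remains is a convergent series of exponentials with constant coefficients. Far to the left, its first term dominates, whatever the arithmetic of the exponents. This is why no small divisors appear.

\begin{lemma}\label{lem_elim}
Let $F\not\equiv0$ and $\widetilde F$ be exponential sums. Let $\gamma_0$ be the least exponent of $F$ with $a_{\gamma_0}\not\equiv0$, and let $d\ge0$ be the order of vanishing of $a_{\gamma_0}$ at $0$. For each small $\delta>0$ and for $\lambda$ far to the left, $F(\lambda,\cdot)$ has exactly $d$ zeros $\eps_1(\lambda),\dots,\eps_d(\lambda)$ in $|\eps|<\delta$, counted with multiplicity. Set
\[
\varrho(\lambda):=\prod_{i=1}^d\widetilde F\big(\lambda,\eps_i(\lambda)\big).
\]
\begin{enumerate}
\item If $\varrho\not\equiv0$, then $\varrho\sim c_0e^{\omega\lambda}$, where $\omega\ge0$ is an integer combination of $1/u_1,\dots,1/u_n$. Moreover, far to the left,
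\begin{align}
|F(\lambda,1/\lambda)|+|\widetilde F(\lambda,1/\lambda)|\ge c\,e^{(\Theta+\omega)\re\lambda}. \label{sep}
\end{align}
\item If $\varrho\equiv0$ and $F(\cdot,0)\not\equiv0$, then $F(\lambda,1/\lambda)$ and $\widetilde F(\lambda,1/\lambda)$ have common zeros with arbitrarily negative real parts.
\end{enumerate}
\end{lemma}

The exponent $\omega$ increases when the parameters produce cancellations in $\varrho$. The next lemma shows that these cancellations are limited.

\begin{lemma}\label{lem_unif}
There is a constant $K_n'$, depending only on $n$, with the following property. For any system with $n$ channels and any $\zeta\in\C^m$, take $F=F_0$ and $\widetilde F=\sum_{k=1}^m\zeta_kF_k$, where the $F_k$ are constructed in the proof of Lemma~\ref{lem_struct}. If $\varrho\not\equiv0$, then $\omega\le K_n'\tau$.
\end{lemma}

The last step converts a lower bound on the minors into an observer.

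\begin{lemma}\label{lem_obs}
Let $L\ge\Theta$. Suppose that, for every $\beta>0$, there is $c_\beta>0$ such that
\begin{align}
\sum_{k=0}^m|f_k(\lambda)|\ge c_\beta\,e^{L\re\lambda}\qquad(\re\lambda\le\beta). \label{lower}
\end{align}
Then Property~\ref{P2} holds with $T=3L+2\tau$.
\end{lemma}

The four lemmas are proved in Appendices~\ref{app_struct}--\ref{app_obs} and combined in Appendix~\ref{app_thm1}. For a given system satisfying (ii), they give the window $T=3(\Theta+\omega)+2\tau$. Only the uniform bound on $\omega$ is non-constructive.

\subsection{Sensor Placement}
We now consider $q$ counter-flow exchangers, so that $n=2q$. The hot and cold temperatures of exchanger $l$ satisfy
\begin{equation}\label{units}
\left\lbrace
\begin{aligned}
\tau_l^h\partial_tz_l^h&=-\partial_xz_l^h-\frac{k_l}{w_l^h}(z_l^h-z_l^c),\\
\tau_l^c\partial_tz_l^c&=\partial_xz_l^c+\frac{k_l}{w_l^c}(z_l^h-z_l^c).
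\end{aligned}\right.
\end{equation}
Here $w_l^h,w_l^c>0$ are the heat-capacity flow rates, $\tau_l^h,\tau_l^c>0$ are the transit times, and $k_l>0$ is the conductance. The matrix $G$ contains the mixing fractions. We assume that it is nonnegative and nilpotent, the latter meaning that no fluid recirculates.

Mass balance ties the flow rates to $G$, so we keep both fixed. The free parameters are
\[
p:=(\tau_l^h,\tau_l^c,k_l)_{l=1}^q\in(0,\infty)^{3q}.
\]
Draw an arrow $l\to l'$ if $G_{ij}\ne0$ for a channel $j$ of $l$ and a channel $i$ of $l'$. Call an exchanger \emph{measured} if one of its two columns in $H$ is nonzero.

\begin{theorem}\label{thm2}
Consider \eqref{units} and \eqref{bc}, with fixed flow rates, a fixed nonnegative nilpotent $G$, and a fixed $H$.
\begin{enumerate}
\item Suppose that a directed path, possibly of length zero, leads from each exchanger to a measured one. Then, for Lebesgue-almost every $p$, Property~\ref{P2} holds with $T=K_{2q}\tau$.
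\item Otherwise, Property~\ref{P1} fails for every $p$.
\end{enumerate}
\end{theorem}

Hence, for almost every $p$, the least number of thermometers placed on individual outlets equals the number of strongly connected components of the graph that no arrow leaves. The proof is in Appendix~\ref{app_thm2}.

\section{Examples}\label{examples}
First, take $q$ exchangers in parallel, with one thermometer placed after their cold outlets have been mixed. Then $G=0$ and $y=\sum_lh_lz_l^c(0,\cdot)$ with $h_l>0$. The backstepping observer of~\cite{hu} would use $q$ measurements here. An eigenfunction of a single exchanger has $\phi^h(0)=0$, so it is determined by the nonzero number $\phi^c(0)$. Therefore \eqref{hautus} holds exactly when no two exchangers share an eigenvalue. By Corollary~\ref{cor1}, this condition is necessary and sufficient for recovering all $2q$ profiles in finite time. No gap between the spectra has to be checked.

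The second example shows the limit of Theorem~\ref{thm1}. We add to the exchanger simulated in~\cite{source} a probe stream, which receives heat from both fluids without acting back on them:
\begin{equation}\label{probe}
\left\lbrace
\begin{aligned}
\partial_tz^h&=-\partial_xz^h-(z^h-z^c),\\
\partial_tz^c&=\partial_xz^c+(z^h-z^c),\\
\partial_tz^p&=-2\partial_xz^p+c^h(x)(z^h-z^p)+c^c(x)(z^c-z^p).
\end{aligned}\right.
\end{equation}
We take $G=0$ and $y(t)=z^p(1,t)$.

\begin{proposition}\label{prop_counter}
There are real-analytic functions $c^h,c^c$ on $[0,1]$, positive on $(0,1)$, for which \eqref{probe} satisfies statements (a) and (b) of Corollary~\ref{cor1}, while Property~\ref{P2} fails for every $T>0$.
\end{proposition}

The proof is in Appendix~\ref{app_counter}.

\section{Conclusion and Research Perspectives}\label{conc}
For hyperbolic networks with constant coefficients and nonzero velocities, observers of arbitrary rate exist exactly when a finite-time observer does, and a window of $K_n$ longest transit times is then enough. For once-through networks the Hautus test decides both properties. For almost every network of counter-flow exchangers without recirculation, the piping graph does.

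Several questions remain. Our proof gives no value for $K_n$, and we do not claim that the window $3(\Theta+\omega)+2\tau$ is minimal. A chain of $n$ pipes measured only at its first outlet shows that $K_n\ge n-1$, and it would be useful to know whether $K_n$ can be taken linear in $n$. The norm of $\mathcal{O}$, which governs the sensitivity to noise, is not estimated here and could serve to rank admissible sensor locations. Finally, time-varying flow rates require different tools.

\appendices

\section{Useful Results}\label{app_useful}
We use the Weierstrass preparation and division theorems and elementary dimension theory for complex analytic sets~\cite{chirka}, together with the following results.

\begin{lemma}[Wolff, see {\cite[Chapter VIII]{garnett}}]\label{wolff}
Let $\Omega$ be an open half-plane, and let $h,f_0,\dots,f_m\in H^\infty(\Omega)$ satisfy $|h|\le\sum_k|f_k|$. Then $h^3=\sum_kh_kf_k$ for some $h_k\in H^\infty(\Omega)$.
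\end{lemma}

A set or function is \emph{definable} if it can be described by a first-order formula over the reals that uses polynomials, inequalities, the real exponential, and restrictions to compact boxes of functions analytic near those boxes. We identify $\C$ with $\R^2$. Limits and derivatives of definable functions are definable.

\begin{lemma}[van den Dries and Miller~\cite{vdd}]\label{cells}
If $\omega:S\to\R$ is definable, then $S$ is a finite union of connected real-analytic submanifolds, on each of which $\omega$ is analytic.
\end{lemma}

The last result is the classical modal design, as used in~\cite{dus,source}. We include its short proof.

\begin{lemma}\label{modal}
Allow $M$ to be a bounded function of $x$. Suppose that \eqref{hautus} holds and that, for each $\sigma>0$, the resolvent of $\A$ exists and is bounded on $\{\re\lambda\ge-\sigma\}$ outside a compact set. Then statement (b) of Corollary~\ref{cor1} holds.
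\end{lemma}

\begin{IEEEproof}
The resolvent is compact, since $D(\A)\subset H^1$. Choose $\sigma>\lambda_o$ such that no eigenvalue has real part $-\sigma$. Let $\mathcal{P}$ be the Riesz projection for the finitely many eigenvalues with $\re\lambda>-\sigma$, and let $\mathcal{V}$ be its range. On $\operatorname{Ker}\mathcal{P}$ the resolvent is bounded for $\re\lambda\ge-\sigma$. By the Gearhart--Pr\"uss theorem~\cite[Theorem V.1.11]{engel}, the semigroup is $O(e^{-\sigma t})$ on that subspace.

By \eqref{hautus}, the finite-dimensional pair $(\A|_{\mathcal V},\mathcal{C}|_{\mathcal V})$ is observable. Choose $\kappa\in\mathcal{V}^r$ so that the eigenvalues of $(\A-\kappa\mathcal{C})|_{\mathcal V}$ have real parts less than $-\sigma$. Let $\tilde z:=z-\hat z$ and $\xi:=\tilde z-\mathcal{P}\tilde z$. Then
\[
\dot\xi=\A\xi,\qquad\frac{d}{dt}\mathcal{P}\tilde z=(\A-\kappa\mathcal{C})\mathcal{P}\tilde z-\kappa\,\mathcal{C}\xi.
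\]
By \eqref{wp}, $|\mathcal{C}\xi|_{L^2(j,j+1)}\le Ce^{-\sigma j}|z_o|_\HH$ for all $j\ge0$. Variation of constants gives $|\tilde z(t)|_\HH\le C(1+t)e^{-\sigma t}|z_o|_\HH$, which implies \eqref{rate}.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem_struct}}\label{app_struct}
Set $\Lambda:=U^{-1}$ and $N:=-U^{-1}M$, so that $\Phi(1,\lambda)=\exp(\lambda(\Lambda+\eps N))$ when $\eps=1/\lambda$. For small $\eps$, let $\Pi_j(\eps)$ be the spectral projection of $\Lambda+\eps N$ for the eigenvalues near the $j$th distinct eigenvalue of $\Lambda$. These projections are holomorphic in $\eps$~\cite[Chapter II]{kato}. The matrix $P(\eps):=\sum_j\Pi_j(\eps)\Pi_j(0)$ satisfies $P(0)=I$ and $\Pi_j(\eps)P(\eps)=P(\eps)\Pi_j(0)$. Hence
\[
P(\eps)^{-1}(\Lambda+\eps N)P(\eps)=\Lambda+\eps N_*(\eps),
\]
where $N_*$ is holomorphic and commutes with every $\Pi_j(0)$, and thus with $\Lambda$. Differentiating at $0$ gives $N_*(0)=N+\Lambda P'(0)-P'(0)\Lambda$. The last two terms cancel in the entries with $u_i=u_j$. Therefore $N_*(0)$ is obtained from $N$ by deleting the entries with $u_i\neq u_j$.

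It follows that, for $\eps=1/\lambda$,
\begin{align}
\mathsf{M}(\lambda)=\Big(B_0P(\eps)+B_1P(\eps)e^{N_*(\eps)}e^{\lambda\Lambda}\Big)P(\eps)^{-1}. \label{factor}
\end{align}
Define the $F_k(\lambda,\eps)$ as $e^{n\tau\lambda}$ times the maximal minors of the right-hand side, with $\lambda$ and $\eps$ independent. The $i$th column of the matrix in parentheses has the form $b_i(\eps)+e^{\lambda/u_i}\tilde b_i(\eps)$. Multilinearity of the determinant gives the form \eqref{expsum}.

The exponent $\Theta$ arises only from $J=\{i:u_i>0\}$. Since $N_*(0)$ commutes with $I_\pm$, \eqref{Mdef} gives
\[
a_\Theta(0)=\det\big(I_-+I_+e^{N_*(0)}\big)\ne0.
\]

Finally, let the network be once-through. The zeros of $F_0(\cdot,0)$ are the eigenvalues of the system in which the entries $M_{ij}$ with $u_i\ne u_j$ have been deleted. This system has no eigenfunction. Indeed, suppose that all the components of level less than $\ell$ vanish. The components of level $\ell$ with a given velocity then solve a closed homogeneous linear differential equation and vanish at their common inlet end, so they vanish too. Thus $F_0(\cdot,0)$ has no zeros. By Hadamard's theorem it is a single exponential, necessarily $a_\Theta(0)e^{\Theta\lambda}$. \hfill$\square$

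\section{Proof of Lemma~\ref{lem_elim}}\label{app_elim}
Let $\alpha_1,\dots,\alpha_s$ be the positive numbers among $\gamma$ and $\gamma-\gamma_0$, for $\gamma\in\Sigma$. They are integer combinations of the $1/u_i$, because $\tau=\pm1/u_i$ for some $i$. Set $\mathsf{e}(\lambda):=(e^{\alpha_1\lambda},\dots,e^{\alpha_s\lambda})$, which tends to $0$ as $\re\lambda\to-\infty$. Let $\mathcal{R}$ be the ring of functions $h(\mathsf{e}(\lambda))$, with $h$ holomorphic near $0\in\C^s$. Two such functions are identified when they agree far to the left.

\textit{Step 1: leading terms in $\mathcal{R}$.} Substitute $\mathsf{e}(\lambda)$ in the Taylor series of $h$. Only finitely many of the resulting exponents lie below any given bound. Collecting equal exponents, we obtain a series $\sum_jc_je^{\omega_j\lambda}$ with $0\le\omega_0<\omega_1<\cdots$, which converges absolutely on some line $\re\lambda=-\sigma$. To the left of this line, the terms after the $j$th add up to $O(e^{\omega_{j+1}\re\lambda})$.

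Hence every nonzero element of $\mathcal{R}$ is $\sim ce^{\omega\lambda}$, where $\omega$ is a nonnegative integer combination of the $\alpha_i$. In particular, $\mathcal{R}$ is an integral domain. Every nonzero element of its fraction field $\mathcal{K}$ is holomorphic far to the left, and is $\sim ce^{\omega\lambda}$ for some real $\omega$.

\textit{Step 2: the resultant.} We can write
\[
e^{-\gamma_0\lambda}F(\lambda,\eps)=A(\eps,\mathsf{e}(\lambda)),\qquad\widetilde F(\lambda,\eps)=\widetilde A(\eps,\mathsf{e}(\lambda)),
\]
where $A$ and $\widetilde A$ are holomorphic near $0\in\C\times\C^s$, and $A(\eps,0)=a_{\gamma_0}(\eps)$. If $d=0$, then $A(0,0)\ne0$ and $\varrho=1$, and the lemma holds with $\omega=0$.

Let $d\ge1$. Weierstrass preparation and division give, near the origin,
\begin{align}
A=A_1W,\qquad\widetilde A=A_2W+R. \label{weier}
\end{align}
Here $A_1,A_2$ are holomorphic and $A_1(0,0)\ne0$. The functions $W(\eps,w)$ and $R(\eps,w)$ are polynomials in $\eps$ with coefficients holomorphic in $w$, and $W$ is monic with $W(\eps,0)=\eps^d$. Thus the $\eps_i(\lambda)$ are the $d$ roots of $W(\cdot,\mathsf{e}(\lambda))$, and they tend to $0$ as $\re\lambda\to-\infty$.

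The product of the values of $R$ at the roots of $W$ is their resultant $\operatorname{Res}(w)$. It is a polynomial in their coefficients, and $\operatorname{Res}=S_1W+S_2R$ for polynomials $S_1,S_2$ in $\eps$ with holomorphic coefficients. Hence $\varrho=\operatorname{Res}\circ\,\mathsf{e}$ belongs to $\mathcal{R}$. Moreover, by \eqref{weier}, $|\operatorname{Res}|\le C(|A|+|\widetilde A|)$ near the origin. Since $0\le\gamma_0\le\Theta$, this gives
\[
|\varrho(\lambda)|\le Ce^{-\Theta\re\lambda}\big(|F(\lambda,\eps)|+|\widetilde F(\lambda,\eps)|\big)
\]
for small $\eps$ and for $\lambda$ far to the left. Taking $\eps=1/\lambda$ and applying Step 1 proves item 1.

\textit{Step 3: a common factor produces common zeros.} Suppose that $\varrho\equiv0$. Viewed in $\mathcal{K}[\eps]$, the polynomials $W$ and $R$ have zero resultant. They therefore have a common monic factor
\[
V(\eps,\lambda)=\eps^\nu+\sum_{j=1}^\nu v_j(\lambda)\eps^{\nu-j},\qquad\nu\ge1,\quad v_j\in\mathcal{K}.
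\]
Far to the left, each root of $V(\cdot,\lambda)$ is a root of $W$ and of $R$. By \eqref{weier}, it is a common zero of $F(\lambda,\cdot)$ and $\widetilde F(\lambda,\cdot)$. These roots tend to $0$, so each nonzero $v_j$ satisfies $v_j\sim b_je^{\beta_j\lambda}$ with $\beta_j>0$. Also, $v_\nu\neq0$, since otherwise $F(\cdot,0)\equiv0$. Using only the indices with $v_j\ne0$, define
\[
\theta:=\min_j\frac{\beta_j}{j}>0,\qquad\mathsf{p}(X):=1+\sum_{j:\ \beta_j=j\theta}b_jX^j.
\]
The polynomial $\mathsf{p}$ is nonconstant and has a root $X_0\ne0$.

The equation $\lambda e^{\theta\lambda}=X_0$ has infinitely many solutions $\lambda_k$, given by the branches of the Lambert function. Since $|\lambda_k|\to\infty$, the equation forces $\re\lambda_k\to-\infty$. Put $\lambda=\lambda_k+\eta$ with $|\eta|\le1$. As $k\to\infty$, we have $\lambda e^{\theta\lambda}\to X_0e^{\theta\eta}$, and hence
\[
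\lambda^\nu V(1/\lambda,\lambda)=1+\sum_{j=1}^\nu v_j(\lambda)e^{-j\theta\lambda}\big(\lambda e^{\theta\lambda}\big)^j\ \longrightarrow\ \mathsf{p}\big(X_0e^{\theta\eta}\big),
\]
uniformly in $\eta$. The limit is nonconstant and vanishes at $\eta=0$. By Hurwitz's theorem, $V(1/\lambda,\lambda)$ has a zero within distance $1$ of $\lambda_k$ for all large $k$. These are the common zeros claimed in item 2. \hfill$\square$

\section{Proof of Lemma~\ref{lem_unif}}\label{app_unif}
We first record a consequence of Lemma~\ref{cells}.

\smallskip
\noindent$(*)$ \emph{Let $\omega:S\to\R$ be definable, and let $\omega_1,\omega_2,\dots$ be real-analytic near $S$. If $\omega$ agrees at each point with one of the $\omega_j$, then finitely many of the $\omega_j$ suffice.}
\smallskip

Indeed, take one of the manifolds given by Lemma~\ref{cells}. By Baire's theorem, one of the closed sets $\{\omega=\omega_j\}$ has an interior point in it. By the identity theorem, that set is the whole manifold. In particular, an integer-valued definable function is bounded.

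\textit{Step 1: a definable family.} Fix $n$ and $r\le n$. The matrices $P(\eps)$ and $N_*(\eps)$ of Appendix~\ref{app_struct} are semialgebraic functions of $(U,M,\eps)$. To see this, note that $\Pi_j(\eps)$ is the spectral projection for those eigenvalues that are closer to one eigenvalue of $\Lambda$ than to the others, and that this is a first-order description. Here and below, each function is considered on a definable set that contains, for each value of the parameters, a neighborhood of $\eps=0$.

The factor $e^{N_*(\eps)}$ needs care, because the complex exponential is not definable. Let $\mu_1,\mu_2,\dots$ be the distinct eigenvalues of $N_*(0)$, in lexicographic order. Let $Q_j(\eps)$ be the spectral projection of $N_*(\eps)$ for the eigenvalues near $\mu_j$, and set $Z_j(\eps):=(N_*(\eps)-\mu_j)Q_j(\eps)$. These matrices are semialgebraic, they are holomorphic in $\eps$ near $0$, and
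\begin{align}
e^{N_*(\eps)}=\sum_je^{\mu_j}e^{Z_j(\eps)}Q_j(\eps). \label{split}
\end{align}
For small $\eps$, each $Z_j(\eps)$ has spectral radius at most $1$. The map $Z\mapsto e^Z$ is definable on such matrices. Indeed, dividing the exponential by the characteristic polynomial gives $e^Z=\sum_{i<n}\varphi_iZ^i$, where the $\varphi_i$ are entire functions of the coefficients of that polynomial, and these coefficients stay in a bounded set.

We now replace the numbers $e^{\mu_j}$ in \eqref{split} by free parameters $\eta_j\in\C$, and insert the result in \eqref{factor}. For each $\pi:=(U,M,G,H,\zeta,\eta)$, with $\eta\in\C^n$, this yields two exponential sums $F^\pi$ and $\widetilde F^\pi$. Their exponents are definable in $\pi$, and their coefficients are definable in $(\pi,\eps)$. Every pair $(F,\widetilde F)$ in the statement of the lemma occurs in this family. We restrict to the definable set of those $\pi$ for which $F^\pi\not\equiv0$. Lemma~\ref{lem_elim} applies to each of them.

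\textit{Step 2: the exponent is definable.} The exponent $\gamma_0$ is a definable function of $\pi$, and so is
\[
d=\lim_{\eps\to0}\frac{\log|a_{\gamma_0}(\eps)|}{\log|\eps|}.
\]
By $(*)$, $d$ is bounded.

For real $\sigma$, the functions $F^\pi(-\sigma,\eps)$ and $\widetilde F^\pi(-\sigma,\eps)$ are definable in $(\pi,\sigma,\eps)$, since the factors $e^{-\gamma\sigma}$ are real exponentials. Because $d$ is bounded, a single formula lists the $d$ zeros of $F^\pi(-\sigma,\cdot)$ in $|\eps|<\delta$, their multiplicities being expressed through derivatives. Hence $\varrho(-\sigma)$ is definable in $(\pi,\delta,\sigma)$. For small $\delta$, its values for large $\sigma$ do not depend on $\delta$.

By item 1 of Lemma~\ref{lem_elim}, $\varrho\not\equiv0$ if and only if $\varrho(-\sigma)\neq0$ for all large $\sigma$. The set $S$ of such $\pi$ is thus definable, and so is the function
\[
\omega(\pi)=-\lim_{\sigma\to+\infty}\frac{\log|\varrho(-\sigma)|}{\sigma},\qquad\pi\in S.
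\]

\textit{Step 3: conclusion.} By Lemma~\ref{lem_elim}, at each $\pi\in S$ we have $\omega(\pi)=\sum_i\nu_i/u_i$ for some $\nu\in\mathbb{Z}^n$. By $(*)$, finitely many vectors $\nu$ suffice. We take for $K_n'$ the largest value of $\sum_i|\nu_i|$ over these vectors and over $r\le n$. \hfill$\square$

\section{Proof of Lemma~\ref{lem_obs}}\label{app_obs}
By density and \eqref{wp}, it suffices to prove \eqref{fso} for $z_o\in D(\A)$. Let $\mathsf{D}(\lambda):=e^{-\Theta\lambda}f_0(\lambda)$. By Lemma~\ref{lem_struct}, $\mathsf{D}(\lambda)\to a_\Theta(0)\neq0$ as $\re\lambda\to+\infty$. Fix $\beta>0$, larger than the growth bound of $e^{t\A}$, such that $\mathsf{D}$ and $1/\mathsf{D}$ are bounded on $\re\lambda\ge\beta$. Let $\Omega:=\{\re\lambda<\beta\}$.

Let $L^2_\beta$ be the space of functions $w$ on $\R$ with $e^{-\beta t}w\in L^2(\R)$. A function $Q$ bounded on the line $\re\lambda=\beta$ defines a bounded operator $Q(\partial)$ on $L^2_\beta$, by multiplication of bilateral Laplace transforms. For example, $e^{s\lambda}$ gives the shift $w\mapsto w(\cdot+s)$. Write $w\simeq w'$ if $w=w'$ on $(0,\infty)$. The Paley--Wiener theorem has two consequences.
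\begin{itemize}
\item If $Q\in H^\infty(\Omega)$, then $w\simeq w'$ implies $Q(\partial)w\simeq Q(\partial)w'$.
\item If $Q$ is bounded and holomorphic on $\re\lambda>\beta$, then $Q(\partial)$ is causal.
\end{itemize}

Extend $z$ and $y$ by zero to $t<0$, and set $v:=z(0,\cdot)$. Since $z_o\in D(\A)$, each $z(x,\cdot)$ belongs to $L^2_\beta$.

\textit{Step 1: the state in terms of $v$.} By \eqref{phi}, $\Psi(x,\lambda):=e^{\tau\lambda}\Phi(x,\lambda)$ is bounded on $[0,1]\times\overline\Omega$. Let $Z(x,\lambda)$ be the Laplace transform of $z(x,\cdot)$. Transforming \eqref{pde} and solving in $x$, we find, for $\re\lambda=\beta$,
\[
e^{\tau\lambda}Z(x,\lambda)=\Psi(x,\lambda)Z(0,\lambda)-\int_0^x\Psi(x-s,\lambda)U^{-1}z_o(s)\,ds.
\]
The integral is entire and bounded on $\overline\Omega$. It is square integrable on $\partial\Omega$, because the other two terms are. It therefore belongs to the Hardy space $H^2(\Omega)$, and is the transform of a function that vanishes for $t>0$. Hence
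\begin{align}
z(x,\cdot+\tau)\simeq\Psi(x,\partial)v. \label{side}
\end{align}
Let $\widetilde{\mathsf M}:=e^{\tau\lambda}\mathsf{M}$, with blocks $\widetilde\Delta$ and $\widetilde\Gamma$. Its entries and minors belong to $H^\infty(\Omega)$. Using \eqref{side} at $x=0$ and $x=1$, together with \eqref{bc}, we obtain
\begin{align}
\widetilde\Delta(\partial)v\simeq0,\qquad\widetilde\Gamma(\partial)v\simeq y(\cdot+\tau). \label{rel}
\end{align}

\textit{Step 2: an estimate using the whole output.} By \eqref{lower} and Lemma~\ref{wolff}, $e^{3L\lambda}=\sum_kh_kf_k$ with $h_k\in H^\infty(\Omega)$. By Cramer's rule, each $f_kI$ is a left multiple of $\widetilde{\mathsf M}$ over $H^\infty(\Omega)$. So there are matrices $Q_1,Q_2$ over $H^\infty(\Omega)$ with
\[
Q_1\widetilde\Delta+Q_2\widetilde\Gamma=e^{3L\lambda}I.
\]
Then \eqref{rel} gives $v(\cdot+3L)\simeq Q_2(\partial)y(\cdot+\tau)$, and \eqref{side} gives
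\[
z(x,\cdot+3L+\tau)\simeq\Psi(x,\partial)Q_2(\partial)y(\cdot+\tau).
\]
We take squared norms on $(0,\tau)$ and integrate in $x$. Since $T=3L+2\tau$ and $z(T)=e^{(T-t)\A}z(t)$, this yields
\begin{align}
|z(T)|_\HH^2\le C\int_{T-\tau}^T|z(t)|_\HH^2\,dt\le C|y|_{L^2_\beta}^2. \label{inf}
\end{align}

\textit{Step 3: reduction to a finite window.} Multiplying the first relation in \eqref{rel} by the adjugate of $\widetilde\Delta$ gives $f_0(\partial)v\simeq0$. The second relation then gives $f_0(\partial)y(\cdot+\tau)\simeq0$. In other words, $\mathsf{D}(\partial)y$ vanishes for $t>\Theta+\tau$, and in particular for $t>T$. For $t<T$, it agrees with $\mathsf{D}(\partial)(y\mathbf{1}_{[0,T]})$ by causality. Since $1/\mathsf{D}$ is bounded on $\partial\Omega$,
\[
|y|_{L^2_\beta}\le C|\mathsf{D}(\partial)y|_{L^2_\beta}\le C|y|_{L^2(0,T)}.
\]
Together with \eqref{inf}, this proves \eqref{fso}. \hfill$\square$

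\section{Proofs of Theorem~\ref{thm1} and Corollary~\ref{cor1}}\label{app_thm1}
Set $K_n:=6n+3K_n'+2$. Clearly (iv) implies (iii), and (iii) implies (i) through the observer \eqref{window}.

\textit{(i) implies (ii).} Suppose that \eqref{uh} fails for some $\sigma$. Then $\mathsf{M}(\lambda_j)\xi_j\to0$ for some sequences with $|\re\lambda_j|\le\sigma$ and $|\xi_j|=1$. Let $\phi_j:=\Phi(\cdot,\lambda_j)\xi_j$. Applying \eqref{phi} to $\Phi$ and to its inverse gives $c\le|\phi_j|_\HH\le C$.

Fix $t>0$. The function $s\mapsto e^{\lambda_js}\phi_j$ solves \eqref{pde}--\eqref{bc} with feed $e^{\lambda_js}\Delta(\lambda_j)\xi_j$ and output $e^{\lambda_js}\Gamma(\lambda_j)\xi_j$. Both tend to $0$ in $L^2(0,t)$. Let $z_j$ be the solution with initial state $\phi_j$ and zero feed, and let $y_j$ be its output. By \eqref{wp}, $z_j(t)-e^{\lambda_jt}\phi_j\to0$ in $\HH$, and $y_j\to0$ in $L^2(0,t)$.

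Take an observer with rate $\lambda_o>\sigma$. Since $\mathcal{O}_ty_j\to0$, inequality \eqref{rate} gives $e^{-\sigma t}\le M_{\lambda_o}e^{-\lambda_ot}$ in the limit. This is false for large $t$.

\textit{(ii) implies (iv).} By (ii), the functions $f_0,\dots,f_m$ have no common zero. The zeros of $f_0$ are countable, and at each of them the equation $\sum_{k\ge1}\zeta_kf_k=0$ defines a hyperplane in $\C^m$. Choose $\zeta$ outside all these hyperplanes, and set $F:=F_0$ and $\widetilde F:=\sum_{k\ge1}\zeta_kF_k$.

By Lemma~\ref{lem_struct}, $F(\cdot,0)\not\equiv0$. Item 2 of Lemma~\ref{lem_elim} then excludes $\varrho\equiv0$. So \eqref{sep} holds, and it gives the bound \eqref{lower}, with $L:=\Theta+\omega$, on some half-plane $\re\lambda\le-\sigma$. On the remaining strip $-\sigma\le\re\lambda\le\beta$, the bound follows from \eqref{uh} and the Cauchy--Binet formula
\[
\sum_k|f_k(\lambda)|^2=e^{2n\tau\re\lambda}\det\big(\mathsf{M}(\lambda)^*\mathsf{M}(\lambda)\big).
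\]
Lemma~\ref{lem_obs} now gives Property~\ref{P2} with $T=3(\Theta+\omega)+2\tau$. By Lemma~\ref{lem_unif} and $\Theta\le2n\tau$, we have $T\le K_n\tau$. This proves Theorem~\ref{thm1}.

\textit{Proof of Corollary~\ref{cor1}.} By Lemma~\ref{lem_struct}, on each vertical strip we have
\[
e^{-\Theta\lambda}f_0(\lambda)=a_\Theta(0)+O(1/|\lambda|).
\]
By \eqref{phi}, $\Delta$ is bounded on the strip. So $\Delta^{-1}$ is bounded there outside a compact set. On that compact set, \eqref{hautus} and continuity bound $\mathsf{M}$ from below. Thus (a) implies (ii), and hence (c).

Next, solve $(\lambda-\A)\phi=\psi$ by variation of constants. The bounds on $\Phi$ and $\Delta^{-1}$ show that the resolvent is bounded on each strip outside a compact set. It is also bounded for large $\re\lambda$, because $\A$ generates a semigroup. By Lemma~\ref{modal}, (a) implies (b).

Conversely, each of (b) and (c) implies (ii) by Theorem~\ref{thm1}, and (ii) implies (a). \hfill$\square$

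\section{Proof of Theorem~\ref{thm2}}\label{app_thm2}
The network is once-through. By Corollary~\ref{cor1}, item 1 follows if \eqref{hautus} holds for almost every $p$. We prove this by counting dimensions, allowing $p\in\C^{3q}$. In exchanger $l$, an eigenfunction satisfies $\phi_l'=X_l\phi_l$, where
\[
X_l:=\begin{bmatrix}-\lambda\tau_l^h-k_l/w_l^h&k_l/w_l^h\\ -k_l/w_l^c&\lambda\tau_l^c+k_l/w_l^c\end{bmatrix}.
\]
The function $\det\Delta(0)$ is entire in $(k_l)_l$, and equals $\det(I-G)=1$ when all the $k_l$ vanish. So $0$ is not an eigenvalue for almost every $p$, and we may assume $\lambda\neq0$. The map $(\tau_l^h,\tau_l^c,k_l)\mapsto X_l$ is then a linear isomorphism from $\C^3$ onto
\[
\mathcal{S}_l:=\big\{X\in\C^{2\times2}:\ \diag(w_l^h,-w_l^c)X\text{ is symmetric}\big\}.
\]
This space contains all the powers of each of its elements, and hence their exponentials.

\textit{Step 1: one exchanger.} We claim that, for $a,b\in\C^2$ with $a\ne0$, the analytic set $\{X\in\mathcal{S}_l:e^Xa=b\}$ has dimension at most $1$.

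The linear map $Y\mapsto Ya$ sends $\mathcal{S}_l$ onto $\C^2$. So the solutions of $Ya=b$ form a line in $\mathcal{S}_l$, and this line contains at most one scalar matrix. A nonscalar $2\times2$ matrix has at most countably many logarithms. The part of the set where $e^X$ is nonscalar therefore has dimension at most $1$. On the remaining part, $(\operatorname{tr}X,\det X)$ takes at most countably many values. Fixing the trace leaves a plane in $\mathcal{S}_l$ on which the determinant is nonconstant, so this part also has dimension at most $1$.

\textit{Step 2: the network.} Let $\phi$ be an eigenfunction with $\mathcal{C}\phi=0$. Set $v:=\phi^{\out}$, and let $E\ne\emptyset$ be the set of exchangers in which $\phi$ is not identically zero. Since $\phi^{\inn}=Gv$, the end values $a_l(v):=\phi_l(0)$ and $b_l(v):=\phi_l(1)$ are linear functions of $v$ that depend on neither $\lambda$ nor $p$. We have $a_l(v)\ne0$ for $l\in E$, and $v$ belongs to
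\[
V_E:=\big\{v\in\C^{2q}:\ Hv=0,\ \ a_l(v)=b_l(v)=0\text{ for all }l\notin E\big\}.
\]
The elements of $V_E$ are supported on the $2|E|$ outlets of $E$. By the path condition, either $E$ contains a measured exchanger or an arrow leaves $E$. A row of $H$ in the first case, or of $G$ in the second, imposes a nontrivial relation on these outlets. Hence $\dim V_E\le2|E|-1$.

Let $\Omega_E$ be the open subset of the projective space $\mathbb{P}(V_E)$ on which $a_l(v)\neq0$ for all $l\in E$. Consider the analytic set
\[
\mathcal{Z}_E:=\big\{(\lambda,[v],p)\in(\C\setminus\{0\})\times\Omega_E\times\C^{3q}:\ e^{X_l}a_l(v)=b_l(v)\text{ for all }l\in E\big\}.
\]
By Step 1, its fibers over $(\lambda,[v])$ have dimension at most $3q-2|E|$. Therefore
\[
\dim\mathcal{Z}_E\le1+(2|E|-2)+(3q-2|E|)=3q-1.
\]
Decompose $\mathcal{Z}_E$ into countably many complex manifolds on which the projection to $p$ has constant rank. Its image is then covered by countably many complex submanifolds of $\C^{3q}$ of positive codimension. Each lies locally in the zero set of a nonzero holomorphic function, and so meets $\R^{3q}$ in a null set. There are finitely many sets $E$, which proves item 1.

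\textit{Step 3: necessity.} Let $E\neq\emptyset$ now be the set of exchangers with no path to a measured one. It contains no measured exchanger, and no arrow leaves it. Take $z_o=(x^2,(1-x)^2)$ in one exchanger $l\in E$, and $z_o=0$ elsewhere. The solution vanishes outside $E$, so $y\equiv0$ and every observer returns $\hat z\equiv0$.

The matrix $G$ and the off-diagonal entries of $M$ are nonnegative. Integration along characteristics shows that nonnegative initial states, feeds and source terms give nonnegative solutions. In particular, the inlet values of exchanger $l$ are nonnegative. For large $\alpha$ and for $\star\in\{h,c\}$, we have
\[
2x\le\Big(\alpha\tau_l^\star-\frac{k_l}{w_l^\star}\Big)x^2+\frac{k_l}{w_l^\star}(1-x)^2\qquad\forall x\in[0,1].
\]
This says that $e^{-\alpha t}(x^2,(1-x)^2)$ is a subsolution of \eqref{units} with zero inlet values. By comparison, $|z(t)|_\HH\ge ce^{-\alpha t}$. Hence no observer satisfies \eqref{rate} with $\lambda_o>\alpha$. \hfill$\square$

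\section{Proof of Proposition~\ref{prop_counter}}\label{app_counter}
\textit{Step 1: eigenfunctions of the first two equations.} Let $\mu^2:=\lambda(\lambda+2)$ and $S(x):=\sinh(\mu x)/\mu$, with $S(x):=x$ if $\mu=0$. The solution of the eigenvalue equation with $\phi(0)=(0,1)$ is
\[
\phi^h(x)=S(x),\qquad\phi^c(x)=\cosh(\mu x)+(\lambda+1)S(x).
\]
So $\lambda$ is an eigenvalue if and only if
\begin{align}
\cosh\mu=-(\lambda+1)S(1). \label{char}
\end{align}
Squaring \eqref{char} gives $S(1)^2=1$, and then $\phi^c(x)=S(1-x)/S(1)$.

There are infinitely many eigenvalues, since each of the infinitely many roots of $\sinh\mu=\mu$ gives the eigenvalue $\lambda=-1-\cosh\mu$. We list all the eigenvalues as $\lambda_0,\lambda_1,\dots$, with eigenfunctions $\phi_k$ normalized as above. We take $\lambda_0=-2$, for which $\phi_0=(x,1-x)$. Note that $|\lambda_k|\to\infty$, and that $\mu\ne0$ for $k\ge1$.

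\textit{Step 2: a biorthogonal family.} Let $U_0:=\diag(-1,1)$, let $W_0:=\diag(1/2,3/2)$, and let $M_0$ be the symmetric coupling matrix of the first two equations. Define
\[
\chi_k(x):=e^{\lambda_kx/2}\phi_k(x),\qquad\psi_k(x):=W_0\chi_k(1-x).
\]
Then $U_0\chi_k'=(\lambda_kW_0-M_0)\chi_k$, and so
\[
\frac{d}{dx}\Big[\chi_j(1-x)^\top U_0\chi_k(x)\Big]=(\lambda_k-\lambda_j)\,\psi_j(x)^\top\chi_k(x).
\]
The bracket vanishes at both ends, by the boundary conditions. Hence $\int_0^1\psi_j^\top\chi_k=0$ for $j\ne k$. Moreover,
\[
\nu_k:=e^{-\lambda_k/2}\int_0^1\psi_k^\top\chi_k=2\int_0^1S(x)S(1-x)\,dx.
\]
Thus $\nu_0=1/3$. For $k\ge1$, \eqref{char} gives $\nu_k=(\cosh\mu-S(1))/\mu^2=-S(1)/\lambda_k$, which is nonzero.

\textit{Step 3: the coefficients.} We have $\psi_0(x)=\tfrac12e^{x-1}(1-x,\,3x)$. Each component of $\psi_k$ vanishes at the endpoint where the same component of $\psi_0$ does. So $|\psi_k^\star|\le C_k\psi_0^\star$ on $[0,1]$, for $\star\in\{h,c\}$.

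Set $\vartheta:=\sum_k\eta_k\psi_k$, where $\eta_0:=1/2$ and the weights $\eta_k>0$ are equal for conjugate eigenvalues. For $k\ge1$, we choose the $\eta_k$ so small that the series converges locally uniformly on $\C$, that $\sum_{k\ge1}\eta_kC_k\le1/4$, and that
\begin{align}
\eta_k|\nu_k|\le e^{-|\lambda_k|^2}|\phi_k|_{L^2}. \label{tiny}
\end{align}
Then $\vartheta$ is entire. On $[0,1]$ it is real and satisfies $\tfrac14\psi_0\le\vartheta\le\tfrac34\psi_0$ componentwise. Since $\int_0^1(\psi_0^h+\psi_0^c)\le1$, the function
\[
b(x):=1-\int_x^1(\vartheta^h+\vartheta^c)
\]
is at least $1/4$ on $[0,1]$. We define $(c^h,c^c):=2\vartheta/b$. These functions are real-analytic on $[0,1]$ and positive on $(0,1)$.

\textit{Step 4: conclusion.} The probe equation alone has no eigenvalue. So the eigenfunctions of \eqref{probe} are the multiples of $(\phi_k,\phi_k^p)$, where
\[
\big(b\,e^{\lambda_kx/2}\phi_k^p\big)'=\vartheta^\top\chi_k,\qquad\phi_k^p(0)=0.
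\]
By Step 2, $\phi_k^p(1)=\eta_k\nu_k\ne0$, which proves (a).

The system is triangular. The resolvent of the first two equations satisfies the hypothesis of Lemma~\ref{modal}, by the proof of Corollary~\ref{cor1}. The resolvent of the probe equation is bounded on every half-plane $\re\lambda\ge-\sigma$, because its semigroup vanishes after time $1/2$. So Lemma~\ref{modal} applies to \eqref{probe} and gives (b).

Finally, fix $T>0$ and consider the solutions $z(t)=e^{\lambda_kt}(\phi_k,\phi_k^p)$. By \eqref{tiny},
\[
\frac{|y|_{L^2(0,T)}}{|z(T)|_\HH}\le\sqrt T\,e^{2T|\lambda_k|-|\lambda_k|^2}\longrightarrow0\qquad(k\to\infty).
\]
Hence \eqref{fso} fails for every $T$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{hu} L. Hu, F. Di Meglio, R. Vazquez, and M. Krstic, ``Control of homodirectional and general heterodirectional linear coupled hyperbolic PDEs,'' \emph{IEEE Trans. Automat. Control}, vol. 61, 2016.
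\bibitem{auriol1} J. Auriol and F. Di Meglio, ``Minimum time control of heterodirectional linear coupled hyperbolic PDEs,'' \emph{Automatica}, vol. 71, 2016.
\bibitem{auriol2} J. Auriol, ``Output-feedback stabilization of an underactuated network of $N$ interconnected $n+m$ hyperbolic PDE systems,'' arXiv:2409.10087.
\bibitem{russell} D. L. Russell, ``Controllability and stabilizability theory for linear partial differential equations: recent progress and open questions,'' \emph{SIAM Rev.}, vol. 20, 1978.
\bibitem{survey} L. Hu and G. Olive, ``Control of 1D first-order linear hyperbolic systems: a brief survey,'' arXiv:2610.00139.
\bibitem{chitour} Y. Chitour, S. Fueyo, G. Mazanti, and M. Sigalotti, ``Approximate and exact controllability criteria for linear one-dimensional hyperbolic systems,'' arXiv:2310.04088.
\bibitem{duprez} M. Duprez and G. Olive, ``Compact perturbations of controlled systems,'' \emph{Math. Control Relat. Fields}, vol. 8, 2018.
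\bibitem{olive} G. Olive, ``Compactness-uniqueness method for null controllability,'' arXiv:2611.14790.
\bibitem{dus} M. Dus, F. Ferrante, and C. Prieur, ``Spectral stabilization of linear transport equations with boundary and in-domain couplings,'' \emph{C. R. Math.}, vol. 360, 2022.
\bibitem{source} M. C. Belhadjoudja, M. Maghenem, and E. Witrant, ``Spectral boundary observer for counter-flow heat exchangers,'' arXiv:2604.26863.
\bibitem{liu} H. Liu, G. Wang, Y. Xu, and H. Yu, ``Characterizations of complete stabilizability,'' \emph{SIAM J. Control Optim.}, vol. 60, 2022.
\bibitem{dolecki} S. Dolecki, ``Observability for the one-dimensional heat equation,'' \emph{Studia Math.}, vol. 48, 1973.
\bibitem{colonius} F. Colonius, ``On approximate and exact null controllability of delay systems,'' \emph{Systems Control Lett.}, vol. 5, pp. 209--211, 1984.
\bibitem{olbrot} A. W. Olbrot and L. Pandolfi, ``Null controllability of a class of functional differential systems,'' \emph{Internat. J. Control}, vol. 47, 1988.
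\bibitem{rabah} R. Rabah, G. Sklyar, and P. Barkhayev, ``Exact null controllability, complete stabilizability and continuous final observability of neutral type systems,'' \emph{Int. J. Appl. Math. Comput. Sci.}, vol. 27, pp. 489--499, 2017.
\bibitem{fueyo} S. Fueyo and Y. Chitour, ``A corona theorem for an algebra of Radon measures with an application to exact controllability for linear controlled delayed difference equations,'' \emph{C. R. Math.}, vol. 362, 2024.
\bibitem{lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Automat. Control}, vol. 19, 1974.
\bibitem{bastin} G. Bastin and J.-M. Coron, \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.
\bibitem{tw} M. Tucsnak and G. Weiss, \emph{Observation and Control for Operator Semigroups}. Birkh\"auser, 2009.
\bibitem{chirka} E. M. Chirka, \emph{Complex Analytic Sets}. Kluwer, 1989.
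\bibitem{garnett} J. B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{vdd} L. van den Dries and C. Miller, ``On the real exponential field with restricted analytic functions,'' \emph{Israel J. Math.}, vol. 85, 1994.
\bibitem{engel} K.-J. Engel and R. Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.
\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\end{thebibliography}
\end{document}
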